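# Characterization and Uniqueness Theorems for Monotone Rational Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

A continuous function on a compact interval has exactly one best uniform approximation by rational functions of a given type [3]. It also has exactly one by nondecreasing polynomials of a given degree, as Lorentz and Zeller showed [9]; see [2, 10] for more general linear restrictions. Gehner [4] derived the characterization theorems for both problems from a single multiplier rule. He observed that the method extends to rational approximation with side conditions, and carried this out for interpolation. Rational approximation with restricted range [8], with osculatory interpolation [12], and with interpolation on discrete complex sets [15] has also been studied. All of these side conditions are linear in the numerator $P$ and the denominator $Q$. Monotonicity, which reads $P'Q-PQ'\ge0$, is not. It does not seem to have been asked whether the characterization and uniqueness theorems survive when the approximation is required to be both rational and monotone.

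This paper answers the question for every type $(m,n)$. Both theorems hold if $mn=0$ or if $(m,n)$ is one of $(1,1)$, $(2,1)$, $(3,1)$, $(2,2)$, and both fail for all other types. For each of the other types, every nonempty compact subset of the real line is homeomorphic to the set of best approximations of some increasing $C^\infty$ function. For the same types, an increasing polynomial can have any prescribed positive finite number of best approximations. Section 1 states the classification and derives the necessary conditions. Section 2 treats the types for which these conditions are sufficient, and Sections 3 and 4 treat the remaining types.

## 1. Introduction and Preliminaries

Let $T=[a,b]$, let $\|\cdot\|$ be the maximum norm on $T$, and let $\Pi_k$ be the space of real polynomials of degree at most $k$. Put

$$\mathcal R_{m,n}=\{P/Q \mid P\in\Pi_m,\ Q\in\Pi_n,\ Q>0\text{ on }T\},$$

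and let $\mathcal M_{m,n}$ consist of the members of $\mathcal R_{m,n}$ which are nondecreasing on $T$. Best approximation of a real $f\in C(T)$ from $\mathcal M_{m,n}$ is the problem

$$\underset{\tau,P,Q}{\text{minimize}}\ \tau$$

s.t.

$$\begin{aligned}
&\text{(i)}\quad -\tau Q(t)\le P(t)-f(t)Q(t)\le\tau Q(t),\\
&\text{(ii)}\quad P'(t)Q(t)-P(t)Q'(t)\ge0,\\
&\text{(iii)}\quad Q(t)>0,
\end{aligned}\tag{P}$$

for all $t\in T$. A *local* best approximation is one which is best in some uniform neighborhood of itself in $\mathcal M_{m,n}$. An increasing affine change of variable allows us to choose $T$ as we please.

Solutions exist by the usual argument [3]. Normalize a minimizing sequence by $\|Q\|=1$, pass to a subsequence with convergent coefficients, and cancel common factors in the limit. The result lies in $\mathcal R_{m,n}$ and is the pointwise limit of the subsequence off a finite set. It is therefore nondecreasing and optimal.

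Let $R=P/Q\ne0$ be in lowest terms, and define

$$k=k(R)=\max(m+\deg Q,\ n+\deg P),\qquad H_R=\{N/Q^2\mid N\in\Pi_k\}.$$

The kernel of the map $(U,V)\mapsto UQ-PV$ consists of the polynomial multiples of $(P,Q)$. A dimension count then gives

$$\{UQ-PV\mid U\in\Pi_m,\ V\in\Pi_n\}=\Pi_k. \tag{1}$$

With $h=(UQ-PV)/Q^2$ and $v=V/Q$ we have

$$R_s:=\frac{P+sU}{Q+sV}=R+\frac{sh}{1+sv}=R+sh-s^2hv+O(s^3), \tag{2}$$

and this expansion may be differentiated in $t$.

A point $x$ is an *extremal point of sign* $\sigma=\pm1$ if $f(x)-R(x)=\sigma\|f-R\|$. The following condition combines those of Theorems 5 and 7 of [4].

*Multiplier Condition* (M). A nonconstant $R\in\mathcal M_{m,n}$ with $R\ne f$ satisfies (M) if there are

(i) $p\ge1$ distinct extremal points $x_i$, of signs $\sigma_i$,

(ii) $q\ge0$ distinct zeros $y_j\in T$ of $R'$, with $p+q\le k+2$, and

(iii) positive numbers $\lambda_i$ and $\mu_j$,

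such that

$$\sum_{i=1}^p\lambda_i\sigma_ih(x_i)+\sum_{j=1}^q\mu_jh'(y_j)=0\qquad\text{for all }h\in H_R. \tag{3}$$

**THEOREM 1.** *For integers $m,n\ge0$ the following are equivalent.*

(a) *Either $mn=0$ or $(m,n)\in\{(1,1),(2,1),(3,1),(2,2)\}$.*

(b) *For every $f\in C(T)$, each $R$ which satisfies* (M) *is a best approximation from $\mathcal M_{m,n}$.*

(c) *For every $f\in C(T)$, each local best approximation from $\mathcal M_{m,n}$ is a best approximation.*

(d) *Every $f\in C(T)$ has exactly one best approximation from $\mathcal M_{m,n}$.*

The proof is completed in Section 4. The next two lemmas hold for all types. The first is a multiplier rule of the familiar kind [4, 6, 7].

**LEMMA 1.** *A nonconstant local best approximation $R\ne f$ satisfies* (M).

*Proof.* Consider the compact set of functionals on $H_R$ consisting of $h\mapsto\sigma h(x)$, for $x$ an extremal point of sign $\sigma$, and $h\mapsto h'(y)$, for $y\in T$ a zero of $R'$. If all of them were positive at some $h$, then by (1) and (2) the function $R_s$ would be nondecreasing and better than $R$ for small $s>0$. Hence their convex hull contains $0$, and Carathéodory's theorem gives (3) with $1\le p+q\le k+2$.

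The nonzero polynomial $P'Q-PQ'$ has degree at most $k-1$, and its zeros in $(a,b)$ are multiple. Thus $2q-2\le k-1$. By Hermite interpolation the functionals $h\mapsto h'(y_j)$ are independent on $H_R$, so $p\ge1$. Q.E.D.

**LEMMA 2.** *A constant $c$ which is a local best approximation is the only best approximation.*

*Proof.* We may assume $f\ne c$. Varying $c$ shows that there are extremal points of both signs. If $m=n=0$, or if $m=c=0$, then $S-c$ has no zero for any other $S\in\mathcal M_{m,n}$, so $S$ is strictly worse.

In the remaining cases, suppose that some $t_0$ has all negative extremal points on its left and all positive ones on its right. For small $s>0$, a better nondecreasing approximation is then $c+s(t-t_0)$ if $m\ge1$, and $c/(1-s(t-t_0)/c)$ if $m=0$. So there must be a positive extremal point $x_1$ to the left of a negative one $x_2$.

Any $S\in\mathcal M_{m,n}$ with $\|f-S\|\le\|f-c\|$ has $S(x_1)\ge c\ge S(x_2)$. Hence $S=c$ on $[x_1,x_2]$, and therefore on $T$. Q.E.D.

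## 2. Sufficiency of the Multiplier Condition

Let $S=\tilde P/\tilde Q\in\mathcal M_{m,n}$, in lowest terms, be a competitor of $R=P/Q$. Throughout this section

$$D=S-R=\frac{N}{Q\tilde Q},\qquad N=\tilde PQ-P\tilde Q\in\Pi_k.$$

The sufficiency proof in [4, Section 3] amounts to substituting $h=N/Q^2=D\tilde Q/Q$ in (3). The factor $\tilde Q/Q$ preserves the signs of the values of $D$, but it need not preserve the signs of the derivatives. Lemmas 3 and 4 overcome this difficulty when the $y_j$ are endpoints, and Lemma 5 does so for an interior point.

**LEMMA 3.** *Let $T=[0,1]$, and let $n=1$ or $m=n=2$. If $P/Q\in\mathcal M_{m,n}$ is in lowest terms, then $Q'(0)/Q(0)\ge-n$ and $Q'(1)/Q(1)\le n$.*

*Proof.* If $\deg Q\le1$, this follows from $Q(0),Q(1)>0$. So let $m=n=2$, with $P/Q$ nonconstant. Write $Q=Q_0(1-t)^2+Q_1t(1-t)+Q_2t^2$, and write $P$ in the same way. Both assertions say that $Q_1\ge0$.

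In the variable $z=t/(1-t)$, the derivative of $P/Q$ has numerator $w_0+2w_1z+w_2z^2$, where

$$w_0=P_1Q_0-P_0Q_1,\qquad w_1=P_2Q_0-P_0Q_2,\qquad w_2=P_2Q_1-P_1Q_2.$$

This numerator is nonnegative for $z\ge0$. Hence $w_0,w_2\ge0$ and $w_1\ge-\sqrt{w_0w_2}$. If $Q_1<0$, then $|Q_1|<2\sqrt{Q_0Q_2}$ because $Q>0$, while

$$2\sqrt{Q_0Q_2w_0w_2}\le Q_2w_0+Q_0w_2=Q_1w_1\le|Q_1|\sqrt{w_0w_2}.$$

This forces $w_0w_2=0$ and then $w_0=w_1=w_2=0$, a contradiction. Q.E.D.

**LEMMA 4.** *Let $k\ge3$ and $\alpha,\beta\ge0$. For $F=\sum_{i=0}^kF_it^i(1-t)^{k-i}$ put*

$$L_0F=F_1-\alpha F_0,\qquad L_1F=\beta F_k-F_{k-1}.$$

*Any $k+1$ or fewer functionals chosen from $L_0$, $L_1$ and the evaluations at distinct points of $[0,1]$ are independent on $\Pi_k$.*

*Proof.* It is enough to show that $F=0$ if $k+1$ of the functionals annihilate $F$. This is clear if all are evaluations. Otherwise $F$ has $r$ prescribed zeros $x_i$, where $r=k$ or $r=k-1$, so that $r\ge2$. Since $x_i-t=x_i(1-t)-(1-x_i)t$, we may write

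$$M(t):=\prod_{i=1}^r(x_i-t)=\sum_{j=0}^r(-1)^jM_jt^j(1-t)^{r-j},$$

where $M_0=\prod x_i\ge0$, $M_r=\prod(1-x_i)\ge0$, and

$$M_1=\sum_i(1-x_i)\prod_{j\ne i}x_j>0,\qquad M_{r-1}=\sum_ix_i\prod_{j\ne i}(1-x_j)>0.$$

Multiplying the two sums gives $M_1M_{r-1}\ge rM_0M_r$. Hence $M_1M_{r-1}>M_0M_r$.

If $r=k$, then $F$ is a constant multiple of $M$. Neither $L_0M=-(M_1+\alpha M_0)$ nor $L_1M=\pm(M_{k-1}+\beta M_k)$ is zero, so $F=0$.

If $r=k-1$, then $F=M\cdot(c_0(1-t)+c_1t)$, and the equations $L_0F=L_1F=0$ become

$$(M_1+\alpha M_0)c_0=M_0c_1,\qquad M_rc_0=(M_{r-1}+\beta M_r)c_1.$$

Their determinant is nonzero, so again $F=0$. Q.E.D.

Among the types in Theorem 1(a) with $mn\ne0$, only $(3,1)$ allows the derivative of a nonconstant $R\in\mathcal M_{m,n}$ to vanish at an interior point $y$, since $P-R(y)Q$ must then have a triple zero. In that case $k=4$ and

$$R=R(y)+\frac{c(t-y)^3}{Q},\qquad R'=\frac{c(t-y)^2\,(2Q(t)+Q(y))}{Q^2},\qquad c>0. \tag{4}$$

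In particular $y$ is the only zero of $R'$ in $T$, and $R'''(y)>0$.

**LEMMA 5.** *Let $R$ be as in* (4), *and let $S\in\mathcal M_{3,1}$ satisfy $D(y)\ne0$. Then some $h\in H_R$ has $\operatorname{sgn}h=\operatorname{sgn}D$ on $T$ and $h'(y)>0$.*

*Proof.* Zeros are counted with multiplicity. If $N$ has at most two zeros in $T$, write $N=N_0N_1$ with $\deg N_0\le2$ and $N_1>0$ on $T$. For a suitable real $\gamma$, the function

$$h=N_0\cdot\bigl(1+\gamma(t-y)+\gamma^2(t-y)^2\bigr)/Q^2$$

has the required properties.

Assume now that $N$ has at least three zeros in $T$, so that all its zeros are real. Take $h=N/Q^2$ and suppose, for a contradiction, that $h'(y)\le0$.

If $Q$ and $\tilde Q$ are proportional, then $h$ is a positive multiple of $D$, and so $S'(y)=0$. By (4), applied also to $S$ if it is nonconstant, $D-D(y)$ is a multiple of $(t-y)^3/Q$. Then $D$ has at most one zero in $T$, which is false.

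Thus the constant $\Delta=Q'\tilde Q-Q\tilde Q'$ is nonzero. Put

$$\Omega=N/\Delta,\qquad u=Q'/Q,\qquad\tilde u=\tilde Q'/\tilde Q.$$

Then $u'=-u^2$ and $\tilde u'=-\tilde u^2$, the difference $u-\tilde u$ has no zero, and $D=\Omega(u-\tilde u)$. Since both denominators are positive at $a$ and $b$,

$$-\frac1{b-t}<u(t),\ \tilde u(t)<\frac1{t-a}\qquad(a<t<b). \tag{5}$$

The function $L=R+\Omega u=S+\Omega\tilde u$ is a polynomial, because $Q$ and $\tilde Q$ have no common zero. One of these denominators has degree one. The corresponding expression for $L$ shows that $L=\ell t^3+O(t^2)$ at infinity, where $\ell$ is the coefficient of $t^4$ in $\Omega$.

Where $\Omega\ne0$, define

$$\theta=\frac{\Omega'}{2\Omega},\qquad G=L'-\Omega\theta^2,\qquad\rho=\frac{\theta-u}{\tilde u-u},\qquad\Gamma=\Omega(\tilde u-u)^2.$$

Differentiating $R=L-\Omega u$, $S=L-\Omega\tilde u$ and $h=\Delta\Omega/Q^2$ gives

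$$R'=G+\Gamma\rho^2,\qquad S'=G+\Gamma(1-\rho)^2,\qquad h'=-2\Gamma\rho\,\tilde Q/Q. \tag{6}$$

At $y$ we therefore have $\Gamma\rho\ge0$ and $\Gamma(1-2\rho)=S'\ge0$. Since $\Gamma(y)\neq0$, it follows that

$$\Omega(y)>0,\qquad0\le\rho(y)\le\tfrac12. \tag{7}$$

Write $\Omega(t+z)=\Omega(t)\prod_{i=1}^4(1+\alpha_iz)$. Here $\alpha_i=1/(t-\xi_i)$ for the zeros $\xi_i$ of $\Omega$, and $\alpha_4=0$ if $\deg\Omega=3$. Let $e_j$ be the elementary symmetric functions of the $\alpha_i$. Then $\Omega^{(j)}=j!\,e_j\Omega$, $\theta=e_1/2$ and $L'''=6e_4\Omega$. Direct differentiation yields

$$R'''=6\Omega\prod_{i=1}^4(\alpha_i-u), \tag{8}$$

$$G''=-\tfrac12\Omega\,\bigl(e_1^4-5e_1^2e_2+4e_2^2+6e_1e_3-12e_4\bigr). \tag{9}$$

*Step 1: $\Omega$ has zeros in $T$ on both sides of $y$.* Suppose that $\xi_1,\xi_2,\xi_3\in[a,y)$. At $t=y$, (5) gives $\alpha_1,\alpha_2,\alpha_3>\max(u,\tilde u,0)$. Since $R'''(y)>0$, (7) and (8) give $\alpha_4>u$. Hence $2\theta>u+\max(u,\tilde u)$. But (7) places $2\theta$ between $2u$ and $u+\tilde u$. Three zeros in $(y,b]$ are excluded in the same way, with the inequalities reversed.

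Let $J$ be the largest open interval containing $y$ on which $\Omega>0$. By Step 1 its endpoints are zeros of $\Omega$ in $T$, and $|\rho|\to\infty$ at both of them.

*Step 2: $G''<0$ at each point of $J$ where $0\le\rho\le1$.* At such a point $\theta$ lies between $u$ and $\tilde u$, so it obeys the bounds (5). Put $\beta_i=\alpha_i-\theta$. Renumber the zeros so that $\xi_1<\xi_2$ are the endpoints of $J$. Then $\beta_1>0>\beta_2$.

Put $X=\frac12e_1^2-2e_2$ and

$$Y=\beta_1\beta_2\beta_3\beta_4=e_4-\tfrac12e_1e_3+\tfrac14e_1^2e_2-\tfrac1{16}e_1^4.$$

The bracket in (9) equals $X^2-12Y$. If $\beta_3\beta_4>0$, then $Y<0$ and the bracket is positive.

Suppose that $\beta_3\beta_4\le0$. Since $\sum\beta_i=-e_1$ and $\sum\beta_i^2=\sum\alpha_i^2$,

$$2X=2\sum\beta_i^2-\Bigl(\sum\beta_i\Bigr)^2=(\beta_1+\beta_2-\beta_3-\beta_4)^2+4|\beta_1\beta_2|+4|\beta_3\beta_4|.$$

Thus $X>0$ and $X^2\ge16Y$, so $X^2-12Y\ge X^2/4>0$.

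*Step 3.* On each component of $\{t\in J\mid0<\rho(t)<1\}$, the function $G$ is strictly concave. At each endpoint of such a component $\rho$ is $0$ or $1$. By (6), $G$ there equals $R'$ or $S'$, and so is nonnegative.

If $\rho(y)>0$, then $y$ lies in one of the components and $G(y)>0$. This contradicts $G(y)=-\Gamma(y)\rho(y)^2$.

If $\rho(y)=0$, then (6) gives

$$G(y)=G'(y)=0,\qquad 0<R'''(y)=G''(y)+2\Gamma(y)\rho'(y)^2.$$

By Step 2, $\rho'(y)\ne0$, so $y$ is an endpoint of one of the components. Strict concavity makes $G$ negative at the other endpoint, again a contradiction. Q.E.D.

**THEOREM 2.** *Let $(m,n)$ be as in Theorem* 1(a), *and let $R$ satisfy* (M). *Then $\|f-S\|>\|f-R\|$ for every $S\in\mathcal M_{m,n}$ other than $R$.*

*Proof.* Let $S\in\mathcal M_{m,n}$ satisfy $\|f-S\|\le\|f-R\|$. Then

$$\sigma_iD(x_i)\ge0,\qquad D'(y_j)\ge0\qquad\text{for all }i,j. \tag{10}$$

We show that $D=0$.

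(i) *The case $n=0$.* Here $D\in H_R$, so (3) and (10) give $D(x_1)=0$. Hence no competitor is strictly better than $R$, and both $R$ and $S$ are best approximations. A continuous function has only one best approximation by nondecreasing polynomials of degree at most $m$ [9, 10], so $S=R$.

(ii) *The case $m=0$.* Here $H_R=R^2\Pi_n$. Taking $h=R$ in (3) shows that both signs occur among the $\sigma_i$. Thus $D$ has a zero, and $S$ has the same strict sign as $R$.

The functions $A=-1/R$ and $B=-1/S$ are nondecreasing members of $\Pi_n$, and $B-A=D/(RS)$. Taking $h=R^2(B-A)$ in (3) gives $A(x_i)=B(x_i)$ for all $i$.

Choose $E>\|A-B\|$ and a continuous $\zeta$ with $|\zeta|\le1$ and $\zeta(x_i)=\sigma_i$. Put

$$g=\tfrac12(A+B)+\zeta\cdot\bigl(E-\tfrac12|A-B|\bigr).$$

Then $\|g-A\|=\|g-B\|=E$. Moreover $A$ satisfies (M) for $g$ in type $(n,0)$, with multipliers $\lambda_iR(x_i)^2$ and $\mu_jR(y_j)^2$. By (i), $A=B$.

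From now on $mn\ne0$.

(iii) *The case $q=0$.* Since $H_R$ is a Haar space, $p=k+2$. Taking $h=N/Q^2$ in (3) gives $N(x_i)=0$ for all $i$, so $N=0$.

(iv) *The case $q\ge1$, with every $y_j$ an endpoint.* Take $T=[0,1]$. As $R'$ has a zero, $R$ is not of type $(1,1)$. Hence $k\ge3$ if $n=1$, and $k=4$ if $n=2$.

For a polynomial $w>0$ on $T$ and $F\in\Pi_k$, we have

$$w(y)(F/w)'(y)=L_yF\qquad(y=0,1),$$

where $L_0$ and $L_1$ are formed with $\alpha=k+w'(0)/w(0)$ and $\beta=k-w'(1)/w(1)$. By Lemma 3 these parameters are nonnegative both for $w=Q^2$ and for $w=Q\tilde Q$.

For $w=Q^2$, equation (3) is a relation with positive coefficients among the functionals $F\mapsto\sigma_iF(x_i)$ and $L_{y_j}$. By Lemma 4, $p+q=k+2$. The same lemma shows that for every $\alpha,\beta\ge0$ these $k+2$ functionals satisfy exactly one relation up to a scalar factor, and that none of its coefficients is zero.

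Normalize one coefficient to be $1$. The others are continuous in $(\alpha,\beta)$ by Cramer's rule, so they are positive throughout the quadrant. Apply the relation belonging to $w=Q\tilde Q$ to $F=N$. By (10) every term is nonnegative, and hence zero. Lemma 4 gives $N=0$.

(v) *The case of an interior point $y_j=y$.* Now $R$ is as in (4), and $q=1$. If $D(y)\ne0$, the function given by Lemma 5 makes the left side of (3) positive. So $D(y)=0$.

For $h=N/Q^2$, every term of (3) is then nonnegative, and hence zero. Thus $N(x_i)=0$ for all $i$, and $S'(y)=0$. Since $S'\ge0$, also $S''(y)=0$, so $N$ has a triple zero at $y$.

If $N\ne0$, at most one $x_i$ differs from $y$. Then (3) is a nontrivial relation among $h(y)$, $h'(y)$ and at most one further value of $h$. Hermite interpolation in $\Pi_4$ rules this out. Q.E.D.

## 3. Tangent Pencils

For the remaining types we look for a family (2) which touches the boundary of $\mathcal M_{m,n}$ at $s=0$ and lies inside $\mathcal M_{m,n}$ for small $s$ of either sign. In this section and the next, $k=m+n$.

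A *tangent pencil* of type $(m,n)$ consists of $P,U\in\Pi_m$ and $Q,V\in\Pi_n$, with $Q>0$ on $T$, having the following properties.

(i) $R=P/Q$ is nondecreasing, and $R'$ has exactly one zero $y$ in $T$. This zero is simple if $y$ is an endpoint and double otherwise.

(ii) $N=UQ-PV$ is not identically zero and has $k$ distinct zeros $x_1,\dots,x_k$ in $(a,b)\setminus\{y\}$.

(iii) The functions $h=N/Q^2$ and $v=V/Q$ satisfy $h'(y)=0$ and

$$\kappa:=-h(y)v'(y)-\frac{h''(y)^2}{2R'''(y)}>0, \tag{11}$$

where the last term of $\kappa$ is omitted if $y$ is an endpoint.

**LEMMA 6.** *A tangent pencil exists for every type not listed in Theorem* 1(a).

*Proof.* First let $m,n\ge1$ and $r=\max(m,n)\ge4$. We use a pole which is almost cancelled by a zero. Take $T=[-1,1]$, $y=0$ and $g=t^3+t^{r-1}/r$. On $T$ we have $|g|<2$ and $g'\ge2t^2$. For small $\varepsilon$ define

$$\begin{array}{lllll}
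A=g,&B=1,&P=(2-t)A+\varepsilon t^3,&Q=(2-t)B,&\text{if }m\ge n,\\
A=1,&B=2-g,&P=(2-t)A,&Q=(2-t)B-\varepsilon t^3,&\text{if }m<n.
\end{array}$$

In both cases $PB-AQ=\varepsilon t^3$. Hence $R=A/B+\varepsilon t^3/(BQ)$, and (i) holds for small $\varepsilon$.

Choose distinct $x_1,\dots,x_{k-1}\in(0,\frac12)$, and determine $x_k\in(-1,0)$ by $\sum_{i=1}^k1/x_i=1$. Put $N=\prod(1-t/x_i)$. Since $Q'(0)/Q(0)=-\frac12$, we have $(N/Q^2)'(0)=0$.

Consider the linear map $(U,V,\gamma)\mapsto UQ-PV+\gamma t^3$. At $\varepsilon=0$, formula (1) applied to $A/B$ shows that its range is $(2-t)\Pi_{k-1}+\mathbb Rt^3=\Pi_k$. For small $\varepsilon$, the polynomial $N$ therefore has a preimage $(U_\varepsilon,V_\varepsilon,\gamma_\varepsilon)$ depending continuously on $\varepsilon$. Evaluation at $t=2$ gives $\gamma_0=N(2)/8\ne0$.

For $\varepsilon\neq0$ put

$$U=U_\varepsilon-\gamma_\varepsilon A/\varepsilon,\qquad V=V_\varepsilon-\gamma_\varepsilon B/\varepsilon.$$

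Then $UQ-PV=N$, so (ii) holds. Since $(B/Q)'(0)=\frac14$,

$$\kappa=\frac{h(0)\gamma_\varepsilon}{4\varepsilon}+O(1)\qquad(\varepsilon\to0).$$

This is positive for small $\varepsilon$ of the appropriate sign.

Five types remain. For these we take $y=0$ as the left endpoint and start from the following polynomials.

| $(m,n)$ | $P$ | $Q$ | $U$ | $V$ |
|---|---|---|---|---|
| $(1,2)$ | $-2+3t$ | $2-3t+2t^2$ | $1$ | $11-18t+8t^2$ |
| $(1,3)$ | $-1+2t$ | $1-2t+4t^2-2t^3$ | $1$ | $11-24t+20t^2-6t^3$ |
| $(2,3)$ | $-2+5t-2t^2$ | $2-5t+8t^2-4t^3$ | $t$ | $8-21t+22t^2-8t^3$ |
| $(3,2)$ | $t^2+t^3$ | $2-5t+9t^2$ | $2-5t+t^2$ | $5-15t+4t^2$ |
| $(3,3)$ | $t^2+t^3$ | $1-3t+12t^2$ | $1-3t$ | $6-22t+7t^2-t^3$ |

Multiplication gives the next table.

| $(m,n)$ | $UQ-PV$ | $(P'Q-PQ')/t$ | $(V'Q-VQ')(0)$ |
|---|---|---|---|
| $(1,2)$ | $24(1-t)^3$ | $8-6t$ | $-3$ |
| $(1,3)$ | $12(1-t)^4$ | $8-14t+8t^2$ | $-2$ |
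| $(2,3)$ | $16(1-t)^5$ | $2(12-27t+16t^2)+8t^2(1-t)$ | $-2$ |
| $(3,2)$ | $4(1-t)^5$ | $4+t(1-t)(1-9t)$ | $-5$ |
| $(3,3)$ | $(1-t)^6$ | $2(1-t)^2(1+2t)+8t^3$ | $-4$ |

In each row $Q$ and $(P'Q-PQ')/t$ are positive on $[0,1]$; for the two cubic denominators, use $t^3\le t^2$. They are therefore positive on $T=[0,b]$ for some $b>1$, and (i) holds. Also $2Q'(0)/Q(0)=-k$, so $h'(0)=0$, and the last column gives $\kappa>0$.

Finally, replace $(1-t)^k$ by $\prod_{i=1}^k(1-\alpha_it)$, where the $\alpha_i$ are distinct, close to $1$, and have sum $k$. In each row $P$ and $Q$ are coprime and $k(R)=k$, because $UQ-PV$ has degree $k$ and $Q(1)\ne0$. By (1), the replacement is achieved by a small change of $U$ and $V$. It preserves (i) and (iii) and secures (ii). Q.E.D.

## 4. Nonuniqueness of Best Approximations

Nonuniqueness is known for rational approximation with complex coefficients, on an interval [11, 13, 14] and on the disk, where the number of solutions can be arbitrarily large [5]. Here the coefficients are real, and the failure is caused by the constraint alone. As in [1], we regard $\mathcal R_{m,n}$ as a manifold near a nondegenerate element.

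Fix a tangent pencil. A common zero of $P$ and $Q$ would be a zero of $N$, and so would lie in $T$. Hence $P$ and $Q$ are coprime. Since $\deg N=m+n$, we also have $k(R)=m+n$.

Suppose that $P_\nu/Q_\nu\to R$ uniformly in $\mathcal R_{m,n}$, with $\|Q_\nu\|=1$. Every limit of the pairs $(P_\nu,Q_\nu)$ is a polynomial multiple of $(P,Q)$, and therefore a constant multiple. Thus the normalized coefficients form a chart for a full uniform neighborhood of $R$ in $\mathcal R_{m,n}$. By (1) and (2), the tangent space at a point $S$ of this neighborhood is the Haar space $H_S$. Consequently the values at any $k+1$ distinct points of $T$ are analytic local coordinates.

For $S$ near $R$, the minimum

$$\varphi(S)=\min_{t\in T}S'(t)$$

is attained at a single point $y(S)$. This point is $y$ in the endpoint case, and is the zero of $S''$ near $y$ otherwise. Hence $\varphi$ is analytic, and its differential at $S$ is $w\mapsto w'(y(S))$ for $w\in H_S$. Near $R$, the set $\mathcal M_{m,n}$ is given by $\varphi\ge0$. By (2) and (11),

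$$\varphi(R_s)=\kappa s^2+O(s^3). \tag{12}$$

**LEMMA 7.** *There are an analytic curve $S_s$ in $\mathcal M_{m,n}$, signs $\sigma_i$, analytic functions $x_i(s)$ and $g_i(t)$ for $i=1,\dots,k$, and positive constants $\delta,c,C$, with*

$$S_0=R,\qquad S_s(y)=R(y)+s,\qquad x_i(0)=x_i,\qquad x_i'(s)\ne0,$$

*such that the following hold for $|s|\le\delta$.*

(i) *For $|t-x_i|\le\delta$,*

$$c(t-x_i(s))^2\le\sigma_i\bigl(S_s(t)-g_i(t)\bigr)\le C(t-x_i(s))^2.$$

(ii) *If $S\in\mathcal M_{m,n}$, $\|S-R\|\le\delta$, $S(y)=S_s(y)$, and $\sigma_i(S-S_s)(x_i(s))\ge0$ for all $i$, then $S=S_s$.*

(iii) *The functionals $w\mapsto w'(y(S_s))$ and $w\mapsto w(x_i(s))$, $i=2,\dots,k$, are independent on $H_{S_s}$.*

*Proof.* The members of $H_R$ which vanish at all the $x_i$ are the multiples of $h$, and $h'(y)=0$. Hence there are constants $c_i$ with

$$w'(y)=\sum_{i=1}^kc_iw(x_i)\qquad\text{for all }w\in H_R.$$

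The choice $w=h/(t-x_i)$ gives $c_ih'(x_i)=-h(y)/(y-x_i)^2\ne0$. Put $\sigma_i=-\operatorname{sgn}c_i$.

Let $S_{s,z}$ be the function near $R$ with value $R(y)+s$ at $y$ and value $R(x_i)+\sigma_iz$ at each $x_i$. The curve $S_{s,0}$ is a reparametrization of (2). By (12),

$$\varphi(S_{s,0})=\frac{\kappa s^2}{h(y)^2}+O(s^3),\qquad\frac{\partial}{\partial z}\varphi(S_{s,z})\Big|_{s=z=0}=-\sum_i|c_i|.$$

The equation $\varphi(S_{s,z})=0$ therefore has an analytic solution $z(s)=\gamma s^2+O(s^3)$ with $\gamma>0$. Define $S_s=S_{s,z(s)}$. Its derivative with respect to $s$ at $s=0$ is $h/h(y)$.

At $(s,t)=(0,x_i)$ we now have

$$\partial_sS_s(t)=0,\qquad\sigma_i\,\partial_s^2S_s(t)=2\gamma>0,\qquad\partial_t\partial_sS_s(t)=h'(x_i)/h(y)\ne0.$$

Near this point, the equation $\partial_sS_s(t)=0$ defines an analytic function $t=x_i(s)$ with an analytic inverse $s=s_i(t)$. Let $g_i(t)=S_{s_i(t)}(t)$ be the envelope of the family. By Taylor's formula in $s$, the quantity $\sigma_i(S_s(t)-g_i(t))$ lies between positive multiples of $(s-s_i(t))^2$. This proves (i).

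Next use the values at $y,x_1(s),\dots,x_k(s)$ as coordinates. These coordinate systems depend analytically on $s$. If $S(y)=S_s(y)$ and $d_i=(S-S_s)(x_i(s))$, then

$$\varphi(S)=\sum_ic_i(s)d_i+O\Bigl(\sum_id_i^2\Bigr),$$

uniformly for small $s$, where $c_i(s)\to c_i$ as $s\to0$.

Under the hypotheses of (ii), $c_i(s)d_i\le-\frac12|c_i||d_i|$ when $\delta$ is small. Then $\varphi(S)\ge0$ forces every $d_i$ to vanish, which proves (ii).

Finally, $c_1(s)\ne0$ means that some $w\in H_{S_s}$ vanishes at $x_2(s),\dots,x_k(s)$ and has $w'(y(S_s))\ne0$. Together with the Haar property, this gives (iii). Q.E.D.

**THEOREM 3.** *Let $(m,n)$ be a type not listed in Theorem* 1(a).

(i) *For every nonempty compact $K\subset\mathbb R$ there is a strictly increasing $f\in C^\infty(T)$ whose set of best approximations from $\mathcal M_{m,n}$ is homeomorphic to $K$.*

(ii) *If $K$ is finite, $f$ can be taken to be a polynomial which is strictly increasing on $T$.*

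(iii) *Some strictly increasing $f\in C^\infty(T)$ has a strict local best approximation from $\mathcal M_{m,n}$ which is not a best approximation.*

*Proof.* Take a tangent pencil from Lemma 6 and apply Lemma 7. Let $E>0$ be small, and put $r=E^{2/3}$ and $J_i=[x_i-r,x_i+r]$. These intervals are disjoint and lie in $(a,b)\setminus\{y\}$.

Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put $\chi_i(t)=\chi((t-x_i)/r)$. Let $\psi_i\in C^\infty(J_i)$ be functions, to be chosen later, with $|\psi_i|,|\psi_i'|,|\psi_i''|\le E^2$. Define

$$f=R+\sum_{i=1}^k\chi_i\cdot\bigl(g_i-R+\sigma_i(E+\psi_i)\bigr). \tag{13}$$

By Lemma 7(i), $g_i-R$ has a double zero at $x_i$. On $J_i$ it is therefore $O(E^{4/3})$, and its derivative is $O(E^{2/3})$. For small $E$, independently of the choice of the $\psi_i$, we get

$$0\le\sigma_i(f-R)\le\tfrac32E,\qquad f'-R'=O(E^{1/3})\qquad\text{on }J_i.$$

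Off the $J_i$ we have $f=R$. Since $R'(x_i)>0$, it follows that $f'\ge\gamma_1(t-y)^2$ on $T$ for some $\gamma_1>0$. In particular $f$ is strictly increasing.

Fix $E$ so small that, in addition, $E^2\le c$, $\max(r,3E)\le\delta$, and $|x_i(s)-x_i|\le r/2$ for $|s|\le3E$. The last requirement can be met because $E=o(r)$. Then choose $\eta>0$ such that $\|S_s-R\|\le E/2$ for $|s|\le\eta$. We need two facts.

(A) *Let $F\in C(T)$ satisfy $\|F-R\|\le2E$, and let $S\in\mathcal M_{m,n}$ satisfy $\|F-S\|\le E$. Put*

$$s=S(y)-R(y),\qquad \epsilon_i=\sigma_i(F-S_s)(x_i(s))-E.$$

*If every $\epsilon_i\ge0$, then $S=S_s$ and every $\epsilon_i=0$.*

Indeed, $|s|\le\|S-R\|\le3E$ and $\sigma_i(S-S_s)(x_i(s))\ge\epsilon_i$, so Lemma 7(ii) applies. For $F=f$, formula (13) gives $\epsilon_i=\psi_i(x_i(s))$.

(B) *Suppose that $|s|\le\eta$ and that $\psi_i(t)\le\frac c2(t-x_i(s))^2$ on $J_i$ for every $i$. Then, for some $\gamma_2>0$,*

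$$|f(t)-S_s(t)|\le E-\gamma_2\prod_i(t-x_i(s))^2\qquad\text{on }T. \tag{14}$$

Indeed, $|f-S_s|\le E/2$ off the $J_i$. On $J_i$,

$$\sigma_i(f-S_s)=\chi_i\cdot\bigl(E+\psi_i-\sigma_i(S_s-g_i)\bigr)+(1-\chi_i)\,\sigma_i(R-S_s).$$

By Lemma 7(i), this is at most $E-\min\{E/2,\frac c2(t-x_i(s))^2\}$. It is at least $-E/2$, because $\sigma_i(f-R)\ge0$. This proves (B).

*Proof of* (i). After an affine change of $K$ we may assume $K\subset[-\eta,\eta]$. Choose smooth $\psi_i\ge0$ with zero set exactly $x_i(K)$, scaled to satisfy the bounds above.

For $s\in K$, Taylor's formula gives $\psi_i(t)\le\frac12E^2(t-x_i(s))^2$. Hence $\|f-S_s\|\le E$ by (B). Conversely, by (A), any $S\in\mathcal M_{m,n}$ with $\|f-S\|\le E$ equals $S_s$ for some $s\in K$ and has error exactly $E$.

The set of best approximations is therefore $\{S_s\mid s\in K\}$. The map $S\mapsto S(y)-R(y)$ carries it homeomorphically onto $K$.

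*Proof of* (ii). In the construction for (i), take $\psi_i=\varepsilon\prod_{s\in K}(t-x_i(s))^2$ with $\varepsilon>0$ small. Put

$$Z(t)=(t-y)^4\prod_{i=1}^k\prod_{s\in K}(t-x_i(s))^2.$$

By Hermite interpolation, $f=H+Zg$ with $H$ a polynomial and $g\in C^\infty(T)$. Let $F=H+Z\tilde g$, where $\tilde g$ is a polynomial close to $g$ in $C^1(T)$. If it is close enough, then

$$\|F-R\|\le2E,\qquad|F'-f'|\le\tfrac12\gamma_1(t-y)^2\ \text{ on }T,\qquad|F-f|\le\tfrac12\psi_i\ \text{ on }J_i,$$

and (14) gives $\|F-S_s\|\le E$ for each of the finitely many $s\in K$.

Thus $F$ is a polynomial which is strictly increasing on $T$. In (A) we now have $\epsilon_i\ge\frac12\psi_i(x_i(s))$. As before, the best approximations to $F$ are exactly the $S_s$ with $s\in K$.

*Proof of* (iii). Take $\psi_2=\dots=\psi_k=0$ and $\psi_1=\varepsilon(t-x_1)^2\zeta(t)$, where $\zeta$ is linear and $\zeta(x_1)>0>\zeta(x_1(\eta))$. For small $\varepsilon>0$ the hypothesis of (B) holds both for $s=0$ and for $s=\eta$. Since $k\ge3$ and $\psi_2=0$,

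$$\|f-R\|=\|f-S_\eta\|=E.$$

Let $S\in\mathcal M_{m,n}$ be close to $R$, with $\|f-S\|\le E$. In (A), $s$ is then small, so $\zeta(x_1(s))>0$. It follows that $S=S_s$ and $s=0$. Thus $R$ is a strict local best approximation.

By (14) and $\psi_1(x_1(\eta))<0$, the extremal points of $f-S_\eta$ are exactly $x_2(\eta),\dots,x_k(\eta)$. The only zero of $S_\eta'$ in $T$ is $y(S_\eta)$. By Lemma 7(iii), $S_\eta$ does not satisfy (M), so by Lemma 1 it is not a best approximation. The least error is therefore smaller than $E$, and $R$ is not a best approximation. Q.E.D.

*Proof of Theorem* 1. Theorem 2 shows that (a) implies (b). Together with existence and Lemmas 1 and 2, it also shows that (a) implies (d). Lemmas 1 and 2 show that (b) implies (c). If (a) fails, then (c) and (d) both fail by Theorem 3. Q.E.D.

## 5. Conclusions

For nonconstant approximations with positive error, the multiplier condition for problem (P) is necessary in every type. It is sufficient for polynomials, for reciprocals of polynomials, and for exactly four further types. The same list governs uniqueness and the absence of nonglobal local minima. Outside the list, a descent method can stop at a point which is not optimal, even when the function being approximated is smooth and increasing.

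Two questions are left open. One is the corresponding classification for constraints on higher derivatives, such as convexity. The other is whether a set of best approximations from $\mathcal M_{m,n}$ can have dimension greater than one.
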